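# Accelerating the proximal bundle method without smoothness or parameter restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Madden and Zheng accelerated the proximal bundle method (PBM) for $M$-smooth convex functions, provided that the descent parameter $\beta$ and the proximal parameter $\rho$ satisfy $1-\beta=O(\rho/M)$. We show that their method can diverge without this restriction, and we give a variant that needs neither the restriction nor smoothness. The variant measures descent from the previous iterate and accepts every model allowed in the classical PBM. For every convex function and all $\rho>0$ and $\beta\in(0,1)$, its error after $k$ outer steps is at most $4\rho D^2/(3\beta k^2)$, where $D$ is the initial distance to the minimizers. For $\nu$-Hölder gradients with $0<\nu\le1$ and any fixed $\rho$, the total iteration count is $O(\epsilon^{-(2-\nu)/(1+\nu)})$. It drops to the optimal $O(\epsilon^{-2/(1+3\nu)})$ if one extra cut is added per null step, or if $\rho$ is set by counting null steps. No problem constant or target accuracy is needed. At $\nu=0$ the same bounds hold up to a logarithm.

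## 1. Introduction

We study the problem
$$f^\star=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and is accessed through values and subgradients. The proximal bundle method (PBM) takes proximal steps on a lower model of $f$. It accepts a step that achieves a fraction $\beta$ of the predicted decrease. Otherwise it takes a *null step*, which only refines the model.

A main attraction of the PBM is that it converges for every proximal parameter $\rho>0$ and every $\beta\in(0,1)$. With fixed parameters, it finds an $\epsilon$-optimal point in $O(\epsilon^{-3})$ iterations for Lipschitz functions (Kiwiel, 2000) and in $O(\epsilon^{-1})$ iterations for smooth ones (Díaz and Grimmer, 2023). For $\nu$-Hölder gradients, Liao and Zheng (2026) proved $O(\epsilon^{-(3-\nu)/(1+\nu)})$. They improved this to $O(\epsilon^{-2/(1+\nu)})$ with a test that uses $\epsilon$.

Momentum gives faster bundle methods for smooth functions (Fersztand and Sun, 2025; Liao, Madden and Zheng, 2025; Zheng et al., 2026). In particular, Liao, Madden and Zheng obtained $O(\epsilon^{-1/2})$ with the classical models and descent test. Their theorem requires smoothness, and its admissible $\beta$ depends on the smoothness constant.

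For Hölder gradients the optimal order is $\epsilon^{-2/(1+3\nu)}$. It is attained by universal gradient and level methods (Nesterov, 2015; Lan, 2015; Jiang, Tang and Zhang, 2026; Kuruzov et al., 2026). Liao and Zheng (2026) ask whether the classical PBM can be accelerated to this order, and they expect that the standard bundle update will not suffice. Lin and Zhang (2026) give a universally accelerated PBM under quadratic growth. Their method queries interpolated points and replaces the descent test by a gap-reduction test.

In this work we extend the theorem of Liao, Madden and Zheng in three ways.

1. We prove the accelerated rate for **every convex $f$ and all $\rho,\beta$**. The constant is smaller throughout their parameter range (Theorem 1).
2. We bound the total work on every Hölder class (Theorem 2). With arbitrary classical models and fixed $\rho$, the exponent improves from $2/(1+\nu)$ to $(2-\nu)/(1+\nu)$. Two variants reach the optimal exponent, and one of them uses only the standard bundle update.
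3. We prove that their restriction on $\beta$ is necessary for their method, up to an absolute constant. We also prove that standard cuts with fixed $\rho$ do not give uniformly optimal complexity, even with full memory (Propositions 1 and 2).

Section 2 fixes notation. Section 3 states the method and its guarantees, and Section 4 proves them. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2. Preliminaries and problem statement

### 2.1 Function classes

Throughout, $f$ is finite, convex and has a minimizer. Let $x^\star$ be the minimizer nearest to the starting point $x_0$, and let $D=\|x_0-x^\star\|>0$. For $\nu\in[0,1]$ and $M>0$, we call $f$ *$(\nu,M)$-smooth* if
$$\|g-g'\|\le M\|u-u'\|^\nu\quad\text{for all }u,u',\ g\in\partial f(u),\ g'\in\partial f(u'),\tag{2}$$
with $0^0=1$. The case $\nu=1$ is $M$-smoothness, and $\nu=0$ covers Lipschitz functions. Integrating (2) gives
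$$f(u)\le f(u')+\langle g',u-u'\rangle+\tfrac{M}{1+\nu}\|u-u'\|^{1+\nu}.\tag{3}$$
A *cut at $u'$* is a function $f(u')+\langle g',\cdot-u'\rangle$ with $g'\in\partial f(u')$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $\nu$ and $\beta$.

### 2.2 Bundle iterations

A *cycle* with center $y$ sets $z_1=y$ and, for $j=1,2,\dots$, evaluates $f$ at the trial point
$$z_{j+1}=\arg\min_u\Big\{\tilde f_j(u)+\frac\rho2\|u-y\|^2\Big\}.\tag{4}$$
Put $m_j=\tilde f_j(z_{j+1})$ and $r_j=\|z_{j+1}-y\|$. The *aggregate* $\ell_j(u)=m_j+\rho\langle y-z_{j+1},u-z_{j+1}\rangle$ satisfies
$$\ell_j\le\tilde f_j,\qquad \ell_j(y)=m_j+\rho r_j^2,\qquad\|\nabla\ell_j\|=\rho r_j.\tag{5}$$
We always impose the classical model conditions.

**Assumption 1.** Each $\tilde f_j$ is convex, lies below $f$, and lies above a cut at $z_j$. For $j>1$ it also lies above $\ell_{j-1}$.

Let $F=f+\frac\rho2\|\cdot-y\|^2$, let $p$ minimize $F$, and let $\eta_j=m_j+\frac\rho2r_j^2$. Completing the square gives $\ell_j(u)+\frac\rho2\|u-y\|^2=\eta_j+\frac\rho2\|u-z_{j+1}\|^2$. Hence
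$$F(u)\ge\eta_j+\tfrac\rho2\|u-z_{j+1}\|^2,\qquad \eta_{j+1}\ge\eta_j+\tfrac\rho2\|z_{j+2}-z_{j+1}\|^2.\tag{6}$$
Following Liang and Monteiro (2021), we track the computable gap
$$E_j=\min_wF(w)-\eta_j.$$
Here $w$ ranges over the points evaluated in the cycle up to iteration $j$, including $y$ and $z_{j+1}$. By (6), $E_j$ is nonincreasing and $\|p-z_{j+1}\|^2\le2E_j/\rho$.

### 2.3 Problem statement

Liao, Madden and Zheng (2025) choose the centers by Nesterov's extrapolation. They end a cycle, and take $z_{j+1}$ as the next iterate, when
$$f(y)-f(z_{j+1})\ge\beta\,(f(y)-m_j).\tag{7}$$
Their Theorem 1 assumes that $f$ is $M$-smooth and that
$$(1-\beta)(c+2\sqrt c+3)\le1,\qquad c=M/\rho.\tag{8}$$
It gives $f(x_k)-f^\star\le2\rho D^2/k^2$, with at most $16(1+c)^3/(1-\beta)^2$ iterations per cycle. We aim to remove both hypotheses while keeping Assumption 1 and a relative descent test.

## 3. An accelerated bundle method for arbitrary parameters

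### 3.1 Measuring descent from the previous iterate

In the classical PBM, the center $y$ is also the previous iterate $x$. Momentum separates these points. Then $f(y)$ can be much larger than $f(x)$, and (7) can accept a poor step. We therefore use $f(x)$ as the reference value.

**Algorithm 1: $\mathtt{Cycle}(x,y,\beta,\rho)$.** For $j=1,2,\dots$:

1. Choose $\tilde f_j$ satisfying Assumption 1, and compute $z_{j+1}$ by (4).
2. Let $\hat x_j$ have the lowest value of $f$ among $x$ and the points evaluated in this cycle.
3. Return $(\hat x_j,\ell_j)$ if either of the following holds:
$$f(x)-f(\hat x_j)\ge\beta\,(f(x)-m_j),\tag{D}$$
$$f(\hat x_j)-m_j\le\tfrac\rho4r_j^2.\tag{S}$$

An iteration in which both tests fail is a null step. Test (D) coincides with (7) when $x=y$ and $\hat x_j=z_{j+1}$. Test (S) is a relative-error condition of the type used by Monteiro and Svaiter (2013). It ends the cycle in borderline cases such as $f(p)=f(x)$, where (D) may never hold.

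**Algorithm 2: Accelerated PBM.** The inputs are $x_0$, $\beta\in(0,1)$, proximal parameters $\rho_k>0$, and an optional tolerance $\delta\ge0$. Set $t_0=0$ and let $\Gamma_0$ be a cut at $x_0$. For $k=0,1,\dots$:

1. Set $\lambda_k=3/(2\rho_k)$ and $\beta_k=\max\{\beta,\ \lambda_k/(t_k+\lambda_k)\}$.
2. Let $a_k>0$ solve $a_k^2=\beta_k\lambda_k(t_k+a_k)$, and set $\tau_k=\lambda_k/a_k$.
3. Set $v_k=x_0-t_k\nabla\Gamma_k$ and $y_k=(1-\tau_k)x_k+\tau_kv_k$.
4. Compute $(x_{k+1},h_k)=\mathtt{Cycle}(x_k,y_k,\beta_k,\rho_k)$.
5. Among convex combinations $\Gamma$ of $\Gamma_k$ and $h_k$, and numbers $t\ge0$, choose $(\Gamma_{k+1},t_{k+1})$ to maximize $t$ subject to
$$f(x_{k+1})-\delta\le\Gamma(x_0)-\tfrac t2\|\nabla\Gamma\|^2.\tag{9}$$

Step 5 maximizes the ratio of an affine and a quadratic function of one variable, and it needs no oracle call. If $t$ is unbounded, compactness gives a constant minorant $\Gamma\ge f(x_{k+1})-\delta$. Then $x_{k+1}$ is $\delta$-optimal and the method stops.

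The weight $\tau_k=a_k/(\beta_k(t_k+a_k))$ is Nesterov's weight divided by $\beta_k$. This change is what allows every descent parameter. With constant $\rho_k$, Lemma 1 gives $t_k\ge k\lambda_k$, so $\beta_k=\beta$ once $k+1\ge1/\beta$.

### 3.2 Accelerated rate for all convex problems

**Theorem 1.** Let $f$ be convex, $\rho>0$ and $\beta\in(0,1)$. Run Algorithm 2 with $\rho_k=\rho$ and $\delta=0$. Every cycle whose center is not a minimizer terminates, and the iterates satisfy
$$f(x_k)-f^\star\le\frac{4\rho D^2}{3\beta(k+1)^2},\qquad k\ge1.\tag{10}$$
If $f$ is $M$-smooth and $c=M/\rho$, an $\epsilon$-optimal iterate is reached after a total of at most
$$\big[2+2(1+4c)\ln(6+6c)\big]\left\lceil\sqrt{\frac{4\rho D^2}{3\beta\epsilon}}\,\right\rceil$$
inner iterations.

Condition (8) forces $\beta>2/3$. Thus (10) is sharper than $2\rho D^2/k^2$ wherever the earlier theorem applies.

### 3.3 Total complexity under Hölder smoothness

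We also analyze two optional rules.

**Averaged cuts.** Divide iterations $2,3,\dots$ of a cycle into *phases*. A phase that starts after iteration $j_0$ ends at the first $j$ with $E_j\le E_{j_0}/2$. In iteration $j=j_0+i$, put
$$\theta_i=\tfrac2{i+1},\qquad u_i=(1-\theta_i)w_{i-1}+\theta_iz_j,\qquad w_i=(1-\theta_i)w_{i-1}+\theta_iz_{j+1}.$$
Since $\theta_1=1$, no $w_0$ is needed. Require $\tilde f_j$ to lie also above a cut at $u_i$, and evaluate $f(w_i)$. A model with three affine pieces suffices.

**Null-step control of $\rho$.** Run Algorithm 2 in *stages*. A stage has an integer budget $n$, initially $1$. It records the current value $\bar t=t_k$ and uses the proximal parameter $3n^2/(2\bar t)$. It ends in one of two ways.

- It *succeeds* as soon as $t_k\ge2\bar t$.
- It *fails* at its $n$-th null step. The current cycle is then abandoned, $(x_k,\Gamma_k,t_k)$ is kept, and $n$ is doubled.

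Attempts at cycle $0$ use $\bar t=3/(2\rho)$, where $\rho>0$ is an arbitrary input. Once cycle $0$ is complete, $n$ is reset to $1$ and a new stage starts.

Let $N(\epsilon)$ count all inner iterations until an $\epsilon$-optimal point is evaluated. Each iteration uses a bounded number of oracle calls. Define
$$K=\sqrt{\rho D^2/\epsilon},\qquad Q=MD^{1+\nu}/\epsilon.$$

**Theorem 2.** Let $f$ be convex and $(\nu,M)$-smooth. Let $\rho>0$, $\beta\in(0,1)$, $0<\epsilon\le\rho D^2$ and $0\le\delta\le\epsilon/2$.

**(a)** With $\rho_k=\rho$ and any models satisfying Assumption 1,
$$N(\epsilon)\lesssim K+\Lambda\Big(\frac{Q}{K^\nu}\Big)^{\frac2{1+\nu}}=K+\Lambda\Big(\frac{M^2D^2}{\rho^\nu\epsilon^{2-\nu}}\Big)^{\frac1{1+\nu}}.$$

**(b)** With $\rho_k=\rho$ and averaged cuts,
$$N(\epsilon)\lesssim K+\Lambda\,Q^{\frac2{1+3\nu}}.$$

**(c)** With null-step control and any models satisfying Assumption 1,
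$$N(\epsilon)\lesssim\begin{cases}\log(2K)+Q^{\frac2{1+3\nu}},&0<\nu\le1,\\ (1+Q^2)\log(2K+Q),&\nu=0.\end{cases}$$

Here $\Lambda=1$ for $0<\nu<1$, and $\Lambda=\log(2+M/\rho)$ for $\nu=1$. For $\nu=0$, $\Lambda=1$ if $\delta=\epsilon/2$ and $\Lambda=\log(2K)$ otherwise.

The order $Q^{2/(1+3\nu)}$ is optimal for first-order methods in high dimension; see Nesterov (2015) and Lan (2015). Parts (b) and (c) therefore answer the question of Liao and Zheng (2026) for the tests (D) and (S). Part (b) keeps $\rho$ fixed, and part (c) keeps the standard bundle update. With $\delta=0$, none of the three variants uses $\nu$, $M$, $D$ or $\epsilon$.

**Remark 1 (relation to earlier work).** With test (S) alone, an $O(1/k^2)$ outer rate follows from the argument of Monteiro and Svaiter (2013). The new features are that (D) may end a cycle for any $\beta$, and that (D) makes long cycles produce large increases of $t_k$ (Lemma 4).

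Several tools are borrowed. Increasing $t_k$ at run time is an idea of Florea (2022) and Florea and Nesterov (2024). Kuruzov et al. (2026) also test against the previous iterate and choose the cut weight separately from the extrapolation weight. The inner rate for standard cuts, including the order $c\log c$ in Theorem 1, agrees with Liao and Zheng (2026). The averaging is that of Lan (2015), and accelerated inner loops for smooth problems appear in Liang (2025). Adjusting $\rho$ after null steps goes back to Kiwiel (1990).

## 4. Technical proofs

### 4.1 The outer step

Fix $k$. Write $U=f(x_k)$, $U^+=f(x_{k+1})\le U$, $s=\nabla\Gamma_k$ and $g=\nabla h_k$. We drop the index $k$ from $t,\tau,\lambda,\rho,y,v$ and $h$. By initialization and (9), $\Gamma_k$ is an affine minorant of $f$ and
$$U-\delta\le\Gamma_k(x_0)-\tfrac t2\|s\|^2.\tag{11}$$
Since $\Gamma_k(x^\star)\le f^\star$, for $t>0$ we obtain
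$$U-\delta-f^\star\le\langle s,x_0-x^\star\rangle-\tfrac t2\|s\|^2=\frac{D^2-\|v-x^\star\|^2}{2t}.\tag{12}$$

**Lemma 1.**

(i) We have $a_k\ge\lambda$, so $0<\tau\le1$. Every affine $\ell\le f$ satisfies $U-\ell(v)\le(U-\ell(y))/\tau$.

(ii) We have $t_{k+1}\ge t'$ whenever $a>0$ and $t'\ge0$ satisfy
$$\frac a\tau\big(U-h(y)\big)+\frac{a^2}2\|g\|^2\le(t+a)(U-U^+)+a\delta+\frac12\Big(1-\frac{t'}{t+a}\Big)\|ts+ag\|^2.\tag{13}$$

(iii) We have $t_{k+1}\ge t+a_k$ and $\sqrt{t_{k+1}}\ge\sqrt t+\frac12\sqrt{\beta\lambda}$.

*Proof.* (i) The quadratic $a^2-\beta_k\lambda(t+a)$ is nonpositive at $a=\lambda$, so $a_k\ge\lambda$. The second claim follows from $\ell(y)=(1-\tau)\ell(x_k)+\tau\ell(v)\le(1-\tau)U+\tau\ell(v)$.

(ii) Take $\Gamma=(t\Gamma_k+ah)/(t+a)$. By (11) and $x_0=v+ts$,
$$(t+a)\Gamma(x_0)\ge t(U-\delta)+ah(v)+\tfrac12\|ts+ag\|^2-\tfrac{a^2}2\|g\|^2.$$
Part (i) gives $ah(v)\ge aU-\frac a\tau(U-h(y))$. Therefore
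$$(t+a)\Big[\Gamma(x_0)-\tfrac{t'}2\|\nabla\Gamma\|^2-U^++\delta\Big]$$
is at least the right side of (13) minus its left side. So $(\Gamma,t')$ satisfies (9).

(iii) Suppose the cycle ends at iteration $j$, and put $P=U-m_j-\frac\rho4r_j^2$. Test (D) gives $U-U^+\ge\beta_kP$. Test (S) gives $U-U^+\ge\max\{P,0\}\ge\beta_kP$. By (5), $P=U-h(y)+\frac\lambda2\|g\|^2$.

Multiply $U-U^+\ge\beta_kP$ by $t+a_k$ and use
$$\beta_k(t+a_k)=a_k^2/\lambda=a_k/\tau.$$
This yields (13) with $a=a_k$ and $t'=t+a_k$. Finally,
$$\sqrt{t+a_k}-\sqrt t\ge\frac{a_k}{2\sqrt{t+a_k}}=\tfrac12\sqrt{\beta_k\lambda}.\qquad\square$$

### 4.2 The inner loop

When (2) holds, define the nonincreasing function
$$\chi(E)=M\rho^{-\frac{1+\nu}2}E^{-\frac{1-\nu}2}.$$
For $\nu=1$ it is the constant $M/\rho$.

**Lemma 2.** If iteration $j$ of cycle $k$ is a null step, then
$$\rho r_j^2<40E_j,\qquad(1-\beta_k)(U-m_j)<f(\hat x_j)-m_j<10E_j,\qquad\|p-y\|\le8\sqrt{E_j/\rho}.\tag{14}$$
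If (2) holds, then also
$$E_1\le32\,(1+\chi(E_j))^2E_j,\qquad\chi(E_j)\ge\tfrac14.\tag{15}$$

*Proof.* Let $w$ attain the minimum defining $E_j$. By (6), $\rho\|w-z_{j+1}\|^2\le2E_j$. Hence
$$f(\hat x_j)-m_j\le E_j+\tfrac\rho2\big(r_j^2-\|w-y\|^2\big)\le E_j+\rho r_j\|w-z_{j+1}\|\le5E_j+\tfrac\rho8r_j^2.$$
Since (S) fails, the left side exceeds $\rho r_j^2/4$. This gives $\rho r_j^2<40E_j$ and $f(\hat x_j)-m_j<10E_j$. The lower bound on $f(\hat x_j)-m_j$ in (14) restates the failure of (D). Also $\|p-y\|\le(\sqrt{40}+\sqrt2)\sqrt{E_j/\rho}$, which completes (14).

Let $g_1$ be the slope of the cut at $y$. Then $E_1\le f(y)-\eta_1\le\|g_1\|^2/(2\rho)$. Since $\rho(y-p)\in\partial f(p)$,
$$\|g_1\|\le\rho\|p-y\|+M\|p-y\|^\nu\le8\sqrt{\rho E_j}\,(1+\chi(E_j)).$$
This proves the first bound in (15).

Iteration $1$ is also null, so $e=f(z_2)-m_1>\rho r_1^2/4$. By (3), $e\le Mr_1^{1+\nu}\le4\chi(e)e$. As $E_j\le E_1\le e$, the second bound follows. $\square$

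Set $\gamma=2/(1+\nu)$ for arbitrary models, and $\gamma=2/(1+3\nu)$ for averaged cuts. In either case let
$$\omega=\gamma(1-\nu)/2\in[0,1].$$
Let $L=\log(2+M/\rho)$ if $\nu=1$, and $L=1$ otherwise.

**Lemma 3.** Under (2), if iteration $j$ is a null step, then $j\lesssim L\,\chi(E_j)^\gamma$.

*Proof.* Define phases as in Section 3.3 for both kinds of model. We first show that a phase with initial gap $E$ has length $\lesssim1+\chi(E)^\gamma$.

*Arbitrary models.* At a null step $j$, let $e=f(z_{j+1})-m_j=F(z_{j+1})-\eta_j\ge E_j>0$. Let $\xi$ be the slope of the new cut at $z_{j+1}$ minus $\nabla\ell_j$. For $\alpha\in[0,1]$, Assumption 1 gives $\tilde f_{j+1}\ge\ell_j+\alpha(e+\langle\xi,\cdot-z_{j+1}\rangle)$. Adding the proximal term and minimizing yields
$$\eta_{j+1}-\eta_j\ge\alpha e-\frac{\alpha^2\|\xi\|^2}{2\rho}.\tag{16}$$

Apply (3) at distance $\zeta$ from $z_{j+1}$ in direction $-\xi$. Since $f\ge\ell_j$,
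$$0\le e-\zeta\|\xi\|+\tfrac M{1+\nu}\zeta^{1+\nu}.$$
Choosing $M\zeta^{1+\nu}=(1+\nu)e$ gives
$$\frac{\|\xi\|^2}{2\rho}\le\kappa(e)\,e,\qquad\kappa(e)=2\Big(\frac{\chi(e)}{1+\nu}\Big)^{\frac2{1+\nu}}.$$
With $\alpha=1/(1+2\kappa(e))$, the right side of (16) is at least $e/(1+4\kappa(e))$. Since $\kappa$ is nonincreasing,
$$E_{j+1}\le\Big(1-\frac1{1+4\kappa(E_j)}\Big)E_j.\tag{17}$$
The phase bound follows because $\kappa(E/2)\lesssim\chi(E)^\gamma$.

*Averaged cuts.* Let $j=j_0+i$ and $d_i=\|z_{j+1}-z_j\|$, so that $\|w_i-u_i\|=\theta_id_i$. The cut at $u_i$ lies below both $f$ and $\tilde f_j$. Thus (3) and convexity of the proximal term give
$$F(w_i)\le(1-\theta_i)F(w_{i-1})+\theta_i\eta_j+M(\theta_id_i)^{1+\nu}.$$
Multiply by $i(i+1)/2$ and sum over $i\le n$. The values $\eta_j$ are nondecreasing, $i\theta_i^\nu\le2n^{1-\nu}$, and (6) gives $\sum d_i^2\le2E/\rho$. By Hölder's inequality,
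$$E_{j_0+n}\le4Mn^{-1-\nu}\sum_{i\le n}d_i^{1+\nu}\le8\chi(E)\,n^{-\frac{1+3\nu}2}E.$$
So the phase ends within $\lceil(16\chi(E))^\gamma\rceil$ iterations.

*Summing the phases.* By (15), iterations $2,\dots,j$ meet at most $I\lesssim\log(2+\chi(E_j))$ phases. Counted backwards, their initial gaps are at least $E_j,2E_j,4E_j,\dots$. Hence
$$j\lesssim1+I+\chi(E_j)^\gamma\sum_{i<I}2^{-i\omega}.$$
The sum is $\lesssim1$ if $\nu<1$, and it equals $I$ if $\nu=1$. Since $\chi(E_j)\ge1/4$, the claim follows. $\square$

### 4.3 Proof of Theorem 1

Lemma 1 gives $t_1\ge\lambda$, and then $\sqrt{t_k}\ge\frac{k+1}2\sqrt{\beta\lambda}$ for $k\ge1$. Substituting into (12) proves (10).

Suppose a cycle never ends. Its trial points are bounded by (6), so the vectors $\xi$ in (16) are bounded. Inequality (16) does not use smoothness. Since $\eta_j$ converges, it gives $\lim E_j\le\alpha\sup\|\xi\|^2/(2\rho)$ for every $\alpha\in(0,1]$. Thus $E_j\to0$, and (14) gives $p=y$. The center is therefore a minimizer.

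If $f$ is $M$-smooth, then $\chi=\kappa=c$. At a null step $j$, (15) and (17) give
$$0<E_j\le32(1+c)^2\exp\Big(-\frac{j-1}{1+4c}\Big)E_j.$$
So a cycle has at most $2+2(1+4c)\ln(6+6c)$ iterations. Multiplying by the number of cycles required by (10) finishes the proof. $\square$

### 4.4 Long cycles increase the outer weight

For $\nu<1$, multiplying the worst cycle length by the number of cycles loses too much. We instead charge each cycle to the increase of $t_k$ that follows it. Assume (2) and $\delta\le\epsilon/2$. For a cycle with proximal parameter $\rho$, put
$$T=\frac{D^2}\epsilon,\qquad\mu=\frac\epsilon{2D},\qquad H=L\,\big(Q(\rho T)^{-\nu}\big)^\gamma.$$
Note that $\chi(\mu^2/\rho)=2^{1-\nu}Q(\rho T)^{-\nu}$.

Call cycle $k\ge1$ *active* if $f(x_k)-f^\star>\epsilon$. For an active cycle, (12) gives
$$t\le T,\qquad\|s\|\ge\mu,\qquad\|v-x^\star\|\le D.\tag{18}$$
All three variants have $t\ge\lambda$ for $k\ge1$. Consequently $\beta_k\le\max\{\beta,\frac12\}$ and $a_k\le2t$.

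**Lemma 4.**

(i) An active cycle has $\lesssim H$ null steps. If $\rho T\ge1$, the same bound holds for the null steps of cycle $0$ taken before an $\epsilon$-optimal point is evaluated.

(ii) Suppose an active cycle is completed and $t_{k+1}$ is finite. Then there is $q_k\in(0,1]$ such that the cycle has $\lesssim Hq_k^\omega$ null steps and
$$t_{k+1}\ge(1+q_k/16)\,t_k.$$
If $\delta=\epsilon/2$, then also $t_{k+1}\ge t_k+q_kT$.

*Proof.* (i) Let $j$ be a null step of an active cycle. We have $1/\tau=a_k/\lambda\le2\rho T$. By Lemma 1(i), (5), (14) and (18),
$$\epsilon<U-\ell_j(x^\star)\le\frac{U-m_j}\tau+\rho r_jD\lesssim\rho TE_j+D\sqrt{\rho E_j}.$$
In cycle $0$ we have $y=x_0$, and similarly
$$\epsilon<f(\hat x_j)-\ell_j(x^\star)\le10E_j+\rho r_jD\lesssim\rho TE_j+D\sqrt{\rho E_j}.$$
With $X=\rho D^2E_j/\epsilon^2$, both inequalities read $1\lesssim X+\sqrt X$. Hence $E_j\gtrsim\mu^2/\rho$, and Lemma 3 gives $j\lesssim H$.

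(ii) Define
$$\sigma=\max\Big\{U-h(y),\ \frac{\|g\|^2}\rho,\ \frac{\mu^2}\rho\Big\},\qquad q=q_k=\frac{\mu^2}{\rho\sigma}.$$

*Length of the cycle.* Suppose there is a null step, and let $j$ be the last one, so that $h=\ell_{j+1}$. By (5), (6) and (14),
$$U-h(y)\le U-\eta_{j+1}\le U-m_j\lesssim E_j,$$
$$r_{j+1}\le\|p-y\|+\|p-z_{j+2}\|\le10\sqrt{E_j/\rho}.$$
Together with $E_j\gtrsim\mu^2/\rho$, these give $E_j\gtrsim\sigma$. Lemma 3 now yields $j\lesssim Hq^\omega$.

*Multiplicative increase.* If $\sigma\ge\tau t\mu^2/10$, then
$$t_{k+1}-t\ge a_k=\frac\lambda\tau\ge\frac{\lambda t\mu^2}{10\sigma}=\frac3{20}qt.$$
Otherwise take $a=qt/8$ and $t'=t+a/2$ in (13). Since $\|g\|^2\le\mu^2/q$, its left side is at most
$$\Big(\frac1{10}+\frac1{16}\Big)at\mu^2=\frac{13}{80}at\mu^2.$$
Moreover $a\|g\|\le t\mu/8$, so $\|ts+ag\|\ge7t\mu/8$ by (18). The last term of (13) is therefore at least
$$\frac{a}{4(t+a)}\cdot\frac{49}{64}t^2\mu^2\ge\frac{49}{288}at\mu^2.$$
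The other terms on the right are nonnegative, and $49/288>13/80$. Thus (13) holds and $t_{k+1}\ge(1+q/16)t$.

*Additive increase.* Let $\delta=\epsilon/2$, so that $\delta/(\rho\sigma)=2qT$. If $\sigma\ge\tau\delta/2$, then $a_k\ge\lambda\delta/(2\sigma)=\frac32qT$. Otherwise take $a=\delta/(\rho\sigma)$ and $t'=t+a$. Each term on the left of (13) is then at most $a\delta/2$, so $t_{k+1}\ge t+2qT$. $\square$

### 4.5 Proof of Theorem 2

A *block* is a sequence of consecutive active cycles with a common $\rho$ and with $t_k\in[\bar t,2\bar t]$, where $\bar t\ge\lambda/2$. By Lemma 1(iii), a block has $\lesssim\sqrt{\rho\bar t}$ cycles.

Over all its cycles except the last, $\prod(1+q_k/16)\le2$, so $\sum q_k\le16$. The last cycle may be unfinished. We bound it by Lemma 4(i), which amounts to setting $q_k=1$. Hölder's inequality then gives
$$\#\{\text{null steps in the block}\}\lesssim H\sum_kq_k^\omega\lesssim H\,(\rho\bar t)^{\frac{1-\omega}2}.\tag{19}$$

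**Parts (a) and (b).** Here $\rho T=K^2\ge1$. Active cycles have $t_k\in[\lambda,T]$, so they are covered by $\lesssim\log(2K)$ blocks with $\bar t=2^{-i}T$, $i\ge1$. Adding cycle $0$ and the final iteration of each cycle gives
$$N(\epsilon)\lesssim K+HK^{1-\omega}\Big(1+\sum_i2^{-i(1-\omega)/2}\Big).$$
For $\nu>0$ we have $\omega<1$, and the sum is $\lesssim1$. For $\nu=0$ it is $\lesssim\log(2K)$. If $\nu=0$ and $\delta=\epsilon/2$, the additive increase gives $\sum q_k\le1$ over all active cycles except the last. In that case $N(\epsilon)\lesssim K+H$. Finally,
$$HK^{1-\omega}=L\,Q^\gamma K^{1-\gamma(1+3\nu)/2}.$$
Substituting the two values of $\gamma$ proves (a) and (b).

**Part (c).** Consider the run before an $\epsilon$-optimal point is evaluated. After cycle $0$, each stage is a block with $\rho_k\bar t=3n^2/2$. It has $\lesssim n$ cycles and at most $n$ null steps, so it costs $\lesssim n$ iterations. The same cost bound holds for each attempt at cycle $0$.

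Put $R=Q^{2/(1+3\nu)}$. We claim that a stage can fail only if
$$n\lesssim R\,(\bar t/T)^{\frac{2\nu}{1+3\nu}}.\tag{20}$$
For $\nu<1$, a failure and (19) give
$$n\lesssim\big(Q(\bar t/T)^\nu n^{-2\nu}\big)^\gamma n^{1-\omega}.$$
For cycle $0$, the same inequality follows from Lemma 4(i). It rearranges to (20), because $2\nu\gamma+\omega=\gamma(1+3\nu)/2$. For $\nu=1$, any null step requires $M/\rho_k\ge1/4$ by (15). Then $n^2\lesssim M\bar t=Q\bar t/T$, which is again (20).

In cycle $0$ we have $\bar t/T=3/(2K^2)\le3/2$. The budgets double, so all attempts together cost $\lesssim1+R$. They end with $t_1\gtrsim1/(\rho(1+R)^2)$.

Afterwards $\bar t$ is nondecreasing and lies in $[t_1,T]$. By (20), every budget satisfies
$$n\lesssim1+R(\bar t/T)^{\frac{2\nu}{1+3\nu}}.$$
The failed stages and the final unfinished stage cost $\lesssim1+R$ in total. Each success at least doubles $\bar t$, so there are $J\lesssim\log(2K(1+R))$ successes. For $\nu>0$, a geometric sum bounds their cost by a constant times $J+R$. For $\nu=0$, their cost is $\lesssim J(1+R)$. Both bounds in (c) follow. $\square$

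## 5. Worst-case examples

The first example shows that condition (8) cannot be relaxed by more than an absolute factor for the method of Liao, Madden and Zheng.

**Proposition 1.** Let $\beta\in(0,1)$ and $(1-\beta)M/\rho\ge6000$. There are an $M$-smooth strongly convex function on $\mathbb R$ and models satisfying Assumption 1 for which their method gives $f(x_k)\to\infty$.

*Proof.* Their centers can be written as $y_0=x_0$ and $y_k=x_k+\vartheta_k(x_k-x_{k-1})$, where
$$\vartheta_k=\frac{b_{k-1}-1}{b_k},\qquad b_0=1,\qquad b_k=\frac{1+\sqrt{1+4b_{k-1}^2}}2.$$
Thus $\vartheta_1=0$. Since $b_1>1.6$ and $b_{k-1}\le b_k\le b_{k-1}+5/8$, we have $\vartheta_k\in[\frac14,1)$ for $k\ge2$.

By scaling, take $\rho=1$. Let $f(u)=Mu^2/2$ for $u\ge0$ and $f(u)=19u^2/2$ for $u<0$. At a center $y$, let $\tilde f_1$ be the maximum of the cut at $y$ and one further cut.

- If $y<0$, use the cut at $y/20$. Then $z_2=y/20$ and $m_1=f(z_2)<f(y)$, so (7) holds.
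- If $y>0$, use the cut with slope $17y$. It is the larger cut at $-16y$, so $z_2=-16y$ and $m_1=-(272+\frac{289}{2M})y^2$. Hence
$$f(z_2)-m_1<2705y^2\le(1-\beta)f(y)\le(1-\beta)(f(y)-m_1),$$
and again (7) holds.

Start at $x_0=1$, so that $x_1=y_1=-16$. Suppose $x_k=-A<0$ and $y_k\in[-2A,-A]$. Then $x_{k+1}\in[-A/10,-A/20]$, and
$$y_{k+1}\ge\Big(\vartheta_{k+1}-\frac{1+\vartheta_{k+1}}{10}\Big)A\ge\frac A8.$$
It follows that $x_{k+2}\le-2A$ and $y_{k+2}\in[2x_{k+2},x_{k+2}]$. By induction, $|x_k|\to\infty$. $\square$

The second example concerns the full-memory model, which is the maximum of the cuts at $z_1,\dots,z_j$.

**Proposition 2.** For each integer $n\ge1$, there is a convex $f$ on $\mathbb R^{n+1}$ with the following properties for $x_0=0$.

- It is $(\nu,32n^{(1+\nu)/2})$-smooth for every $\nu\in[0,1]$.
- It satisfies $f(0)-f^\star=1$ and $\frac14\le D^2\le\frac43$.
- With $\rho=1$, center $0$ and full memory, the first $n+1$ trial points have values at least $f(0)$. None passes (7), (D) or (S), for any $\beta\in(0,1]$.

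*Proof.* Let $\mathbf e_0,\dots,\mathbf e_n$ be orthonormal. Put $b=(3n)^{-1/2}$ and $u_i=\mathbf e_0+b(\mathbf e_1+\dots+\mathbf e_i)$. Prescribe the following data.

| Point | Value | Gradient |
|---|---|---|
| $0$ | $2$ | $-2\mathbf e_0$ |
| $2\mathbf e_0$ | $4$ | $4\mathbf e_0$ |
| $u_0$ | $2$ | $\mathbf e_0-2\mathbf e_1/b$ |
| $u_i$, $0<i<n$ | $2$ | $\mathbf e_0+(\mathbf e_i-2\mathbf e_{i+1})/b$ |
| $u_n$ | $1$ | $0$ |

Let $\phi_P$ be the affine function defined by the data at a point $P$, with slope $g_P$. The functions $\phi_0$ and $\phi_{2\mathbf e_0}$ vanish at every $u_l$. For $i<n$, the function $\phi_{u_i}$ equals $0$ at $u_l$ for $l>i$ and equals $1$ there for $l<i$. It is at most $1$ at $0$ and at most $3$ at $2\mathbf e_0$. The remaining pairs are immediate, so each $\phi_P$ lies at least $1$ below the prescribed value at every other point. Also $\|g_P\|^2\le16n$.

As in smooth convex interpolation (Taylor, Hendrickx and Glineur, 2017), put $B=32n$ and
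$$f(u)=\min_w\Big\{\max_P\Big[\phi_P(w)+\frac{\|g_P\|^2}{2B}\Big]+\frac B2\|u-w\|^2\Big\}.$$
At $w=P-g_P/B$, piece $P$ exceeds any other piece $P'$ by
$$\phi_P(P)-\phi_{P'}(P)-\frac{\|g_P-g_{P'}\|^2}{2B}\ge0.$$
Hence $f$ has the prescribed values and gradients.

The function $f$ is $B$-smooth, and its gradients have norm at most $4\sqrt n$. So (2) holds with constant $(8\sqrt n)^{1-\nu}B^\nu\le32n^{(1+\nu)/2}$. The point $u_n$ is a minimizer with $\|u_n\|^2=4/3$, and the cut at $0$ shows that $D\ge1/2$.

The first trial point is $2\mathbf e_0$. Suppose the model consists of the cuts at $0,2\mathbf e_0,u_0,\dots,u_{i-1}$, where $0\le i<n$. All these cuts vanish at $u_i$. Define $\pi_i=0$ and $\pi_{l-1}=(b^2+\pi_l)/2$ for $l=i,\dots,1$. Each $\pi_l$ lies in $[0,b^2]$, so $\Pi=\sum_{l<i}\pi_l\le1/3$.

Give weight $\pi_l$ to the cut at $u_l$, weight $(5-3\Pi)/6$ to the cut at $0$, and weight $(1-3\Pi)/6$ to the cut at $2\mathbf e_0$. These weights are nonnegative and sum to one, and the weighted slope is $-u_i$. Thus the next trial point is $u_i$.

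In each of these $n+1$ iterations, $f(z_{j+1})\ge f(\hat x_j)=2$, $m_j\le0$ and $r_j^2\le4$. All three tests therefore fail. $\square$

With $\epsilon=1/4$, this example has $1\le K<3$ and $N(\epsilon)\gtrsim Q^{2/(1+\nu)}$. Theorem 2(a) is therefore sharp, up to $\Lambda$, when $K$ is of order one. It is also sharp up to $\Lambda$ at $K=Q^{2/(1+3\nu)}$, where it meets the oracle lower bound.

## 6. Conclusion

Measuring descent from the previous iterate, and dividing the extrapolation weight by the descent parameter, accelerates the PBM for every convex function and all $\rho$ and $\beta$. The optimal Hölder rates follow from one extra cut, or from standard cuts with a variable $\rho$. We have not shown that Theorem 2(a) is sharp between the two values of $K$ above, nor that the logarithms at $\nu=0$ and $\nu=1$ are necessary. Proposition 1 uses admissible but adversarial models, and it does not settle whether the earlier method can diverge with the minimal two-cut model.
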